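# Likelihood training of wide deep mixed-effects networks with weight decay: a failure threshold for long profiles and a tempered loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep mixed-effects models describe sensor profiles by a neural network, a random intercept and autocorrelated residuals, and they are usually trained with the Gaussian likelihood. In this article we study this practice for ReLU networks of depth $L\ge3$ and unrestricted width, fitted to global optimality with weight decay. There are $m$ profiles of length $n$, and the mean has a profile-level part that takes extra weight norm to represent.

We prove that likelihood training breaks down near $n=m^{1/(L-1)}$, whatever the weight decay. When the inputs include one-hot indices that identify the observations, this threshold is exact. Above it every likelihood fit is inconsistent in sample, although ordinary least squares is consistent. With $d$ uniformly distributed sensing variables, the exponent we obtain is larger by $O(1/d)$, and every fit above it either underfits or overfits by an explicit amount. For sufficiently long profiles, the overfitting drives the false alarm probability of the plug-in $T^2$ chart to one.

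As a remedy, we raise the precision matrix to the power $1/L$, and we prove an oracle inequality for this loss under general Gaussian covariances. No other power in $[0,1]$ attains its within-profile and between-profile rates together in all dimensions. With power $1/2$ and a stronger penalty, the plug-in $T^2$ statistic keeps its null limit at the Phase I process settings, however slowly $m$ grows.

**KEYWORDS:** Additive manufacturing; mixed-effects model; deep neural network; weight decay; hard EM; profile monitoring

## 1. Introduction

In-situ sensing is a main route to quality assurance in metal Additive Manufacturing (AM) (Grasso and Colosimo, 2017). The data have an unusual shape. A build yields a few hundred printed layers, and each layer yields a profile with tens of thousands of measurements. Some explanatory variables change within a profile. Others, such as process settings, change only between profiles.

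For such data, Xu *et al.* (2023) proposed the Deep Mixed-Effects Model (DMEM). They trained it by a hard Expectation-Maximization (EM) algorithm and built control charts from the fitted parameters. In their simulations, this was more accurate than a two-stage method that first fits the network by least squares. They also cautioned that accuracy may suffer when few In-Control (IC) profiles are available. Likelihood-based losses are likewise the basis of neural mixed models in other fields (Simchoni and Rosset, 2023; Hasan *et al.*, 2026b; Slavutsky *et al.*, 2026). The common premise is that the likelihood, which is efficient for linear models, is also the right loss for a deep network.

Existing theory does not settle this premise. Yan and Yao (2023) and Li (2026) obtained rates for deep regression with repeated measurements. Zhan and Datta (2025) and Hasan *et al.* (2026a) gave consistency results for networks with correlated responses. To our knowledge, no result determines which loss should be used when profiles are long and the network is controlled by its weight norm.

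The question is difficult for three reasons. First, the data have two effective sample sizes, $m$ and $N=mn$, and one penalty has to serve both. Second, each hidden unit mixes the two kinds of variables, so the penalty does not split into a part for each. Third, a negative answer must cover every penalty level, including levels chosen from the data.

To fill this gap, we establish the following results for wide ReLU networks fitted to global optimality.

1. Likelihood training with weight decay has a failure threshold in the profile length, and the threshold decreases with depth (Theorem 1).
2. A tempered loss, based on a fractional power of the precision matrix, satisfies a dimension-free oracle inequality under general Gaussian covariances (Theorem 2).
3. With weight decay, the right power is $1/L$. Every other power loses a polynomial factor in the worst case, when $n$ is polynomial in $m$ and the input dimensions are large enough (Theorem 3).
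4. The failure and the remedy both carry over to the $T^2$ chart (Corollary 2 and Theorem 4).

Several earlier ideas are related. Lin and Carroll (2000) showed that kernel estimating equations can be more efficient when they ignore the correlation, by a constant factor. Li *et al.* (2022) used proxy covariances in penalized linear mixed models. Weighting by inverse standard deviations is known for sparse multi-response regression (Liu *et al.*, 2015; Massias *et al.*, 2018), and it is the linear counterpart of our power $1/2$. It is also known that weight decay in depth $L$ acts as a penalty of degree $2/L$ (Savarese *et al.*, 2019; Zhang and Wang, 2023). Zhang and Zhang (2012) analyzed global minimizers under such concave penalties in linear regression.

Section 2 formulates the model and gives the Phase I results. Section 3 treats Phase II monitoring, Section 4 works out one case, and Section 5 concludes. All proofs are in the appendices.

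## 2. Deep mixed-effects modeling with weight decay

### 2.1. Model formulation

There are $m$ independent IC profiles of length $n\ge2$, with

$$y_{ij}=g(\mathbf x_{ij})+\epsilon_{ij},\qquad \epsilon_{ij}=\xi_i+\gamma_{ij}.\tag{1}$$

The random effect $\xi_i$ and the residual vector $\boldsymbol\gamma_i$ are centered Gaussian, independent of each other and of the inputs. The noise in one profile has covariance

$$\boldsymbol\Sigma=\sigma_\xi^2\mathbf 1\mathbf 1'+\sigma_\gamma^2\mathbf R(\omega),\qquad \mathbf R(\omega)_{jk}=\omega^{|j-k|},$$

where $\sigma_\xi,\sigma_\gamma>0$ and $|\omega|<1$. We consider two designs, each with an exponent $\kappa$.

**Design A** ($\kappa=1+3/d$). The input is $\mathbf x_{ij}=(1,\mathbf u_i,\mathbf v_{ij})$. The settings $\mathbf u_i\in[0,1]^{d_0}$ and the sensing variables $\mathbf v_{ij}\in[0,1]^d$ are independent and uniform. The dimensions are fixed.

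**Design B** ($\kappa=1$). To Design A we append the one-hot codes of a fixed number $q$ of nonrandom indices, such as digits of the layer, trace and position numbers. Each index has $M$ levels, with $M^q=O(N)$. Distinct observations have distinct index tuples.

In both designs, $g$ depends only on $(\mathbf u,\mathbf v)$. We fit it by networks of fixed depth $L\ge3$ and arbitrary finite widths,

$$f_\theta(\mathbf x)=\mathbf A_L(\mathbf A_{L-1}\cdots(\mathbf A_1\mathbf x)_+\cdots)_+,\qquad \|\theta\|^2=\sum_{l=1}^L\|\mathbf A_l\|_F^2 .$$

Biases enter through the constant input. The *cost* of a function is

$$V(f)=\lim_{\eta\downarrow0}\ \inf\{\|\theta\|^2:\|f_\theta-f\|_\infty\le\eta\}.$$

For functions of $(\mathbf u,\mathbf v)$, the cost refers to networks that do not use the indices. A *fit* $\hat g=f_{\hat\theta}$ is any network whose objective is within 1 of the infimum over all widths and weights.

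We identify a function with its $N$ values at the inputs and write $\boldsymbol\Delta=\hat g-g$. Let $\mathbf P_b$ replace each entry by its profile mean, and let $\mathbf P_w=\mathbf I-\mathbf P_b$. The between-profile and within-profile errors are

$$\mathrm{MSE}_b=\|\mathbf P_b\boldsymbol\Delta\|^2/N,\qquad \mathrm{MSE}_w=\|\mathbf P_w\boldsymbol\Delta\|^2/N .$$

Their sum is the in-sample Mean Squared Error (MSE) used by Xu *et al.* (2023).

Limits are taken as $m\to\infty$, and $a\ll b$ means $a/b\to0$. Positive constants $c,C$ never depend on $m$, $n$ or the penalty level. A statement holds *with high probability* (w.h.p.) if, for each $\delta>0$, its constants can be chosen so that it has probability at least $1-\delta$ for all large $m$.

### 2.2. Failure of likelihood training

Take working values $(\tilde\sigma_\xi^2,\tilde\sigma_\gamma^2,\tilde\omega)$. Let $\tilde{\boldsymbol\Sigma}$ be the corresponding covariance and $\mathbf Q=\{\tilde\sigma_\gamma^2\mathbf R(\tilde\omega)\}^{-1}$. For residuals $r_{ij}=y_{ij}-f(\mathbf x_{ij})$, the loss is

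$$\ell(f)=\sum_{i}\min_{\xi}\{(\mathbf r_i-\xi\mathbf 1)'\mathbf Q(\mathbf r_i-\xi\mathbf 1)+\xi^2/\tilde\sigma_\xi^2\}=\sum_i\mathbf r_i'\tilde{\boldsymbol\Sigma}^{-1}\mathbf r_i .\tag{2}$$

The first form is the hard EM loss, and the second is the marginal likelihood loss.

Fix a compact set $\mathcal K\subset(0,\infty)^2\times(-1,1)$. A *likelihood fit* is a fit for $\ell(f_\theta)+\lambda\|\theta\|^2$, with any $\lambda\ge0$ and any working values in $\mathcal K$. These choices may depend on the data in any way.

**Condition G.** The function $g$ is fixed, and $V(g-a)<V(g)<\infty$ for some function $a$ of $\mathbf u$ alone.

This says that the profile-level part of $g$ is not free to represent. Appendix B verifies it for every $g=g_1(\mathbf u)+g_2(\mathbf v)$ of finite cost with $g_1$ nonconstant.

**Theorem 1.** *Assume Condition G and either design. Put $\tau=(\kappa-1)/(L-2)$.*

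*(1) Suppose $L>2\kappa$ and $n\gg N^{\kappa/L}$. Then w.h.p. every likelihood fit satisfies at least one of the following:*

- *underfitting: $\|\hat\theta\|^2\le V(g)-c$ and $\mathrm{MSE}\ge c$;*
- *overfitting: $\ell(g)-\ell(\hat g)\ge cN^{1-\tau}$ and $\mathrm{MSE}\ge cN^{-\tau}$.*

*(2) For any $n$, w.h.p. every likelihood fit with $\lambda\ge CN^{1-1/L}$ has $\mathrm{MSE}\le C\lambda/m$.*

The proof is provided in Appendix B. In Design B we have $\tau=0$, and the two parts match. Some weight decay gives a consistent fit if $n\ll m^{1/(L-1)}$, and none does if $n\gg m^{1/(L-1)}$. In Design A, the failure is proved for $n\gg m^{\kappa/(L-\kappa)}$, and the error cannot decay faster than $N^{-3/(d(L-2))}$.

The mechanism is as follows. Memorizing the noise reduces the loss by order $N$ at a cost of at most order $N^{\kappa/L}$. Preventing it requires $\lambda$ of order at least $N^{1-\kappa/L}$. Learning a profile-level effect reduces the loss by only order $m$, because the random effects can absorb it. The depth makes the penalty concave in the scale of the function, and this excludes a compromise with very mild overfitting.

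### 2.3. Model optimization via a tempered loss

We state the remedy for general inputs and covariances, so that it also covers Gaussian process residuals and crossed random effects. Write $\|\mathbf r\|_{\mathbf W}^2=\mathbf r'\mathbf W\mathbf r$. Given an $N\times N$ positive definite working covariance $\boldsymbol\Sigma_0$ and $0<p\le1$, the *tempered fit* minimizes

$$\|\mathbf y-f_\theta\|_{\mathbf W}^2+\lambda\|\theta\|^{pL},\qquad \mathbf W=\boldsymbol\Sigma_0^{-p/2}.\tag{3}$$

Weight decay is the case $p=2/L$, for which $\mathbf W=\boldsymbol\Sigma_0^{-1/L}$.

**Theorem 2.** *Let $\mathbf y=g+\boldsymbol\epsilon$, with $g$ arbitrary and with fixed inputs of any dimension and norm at most $K$. Let $\boldsymbol\epsilon$ be centered Gaussian, with $\mathrm{Cov}(\boldsymbol\epsilon)\preceq K\boldsymbol\Sigma_0$ and $E\|\boldsymbol\epsilon\|^2\le KN$. Suppose the eigenvalues of $\boldsymbol\Sigma_0$ meet $H$ of the intervals $(2^{k-1},2^k]$, $k\in\mathbb Z$. There is $C=C(L,K,\delta)$ such that, if*

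$$\lambda\ge CN^{1-p/2}\{\log(eH)\}^{p/2},$$

*then with probability at least $1-\delta$,*

$$\|\hat g-g\|_{\mathbf W}^2+\lambda\|\hat\theta\|^{pL}\le3\inf_f\{\|f-g\|_{\mathbf W}^2+\lambda V(f)^{pL/2}\}+2 .$$

The proof is provided in Appendix C. For model (1) we can take $\boldsymbol\Sigma_0=\mathbf P_w+n\mathbf P_b$, which has $H\le2$ and involves no unknown parameter. The matrix $\boldsymbol\Sigma_0^{-\alpha}$ gives the loss

$$\ell_\alpha(f)=\sum_{i,j}(r_{ij}-\bar r_i)^2+n^{1-\alpha}\sum_i\bar r_i^{\,2}.\tag{4}$$

Here $\alpha=0$ is the two-stage method, and $\alpha=1$ has the weighting of the likelihood up to constants. Taking $f=g$ in Theorem 2 gives the following.

**Corollary 1.** *In model (1), let $V(g)<\infty$, $\alpha=p/2$ and $\lambda=CN^{1-p/2}$. Then w.h.p., for any $n$, the tempered fit satisfies*

$$\mathrm{MSE}_b\le Cm^{-p/2},\qquad \mathrm{MSE}_w\le CN^{-p/2}.$$

Each part of $g$ is thus learned according to its own sample size. For $p=1$ the exponent is $1/2$. This is the large-$d$ limit of the minimax exponent $(d+3)/(2d+3)$ for shallow networks with independent data (Parhi and Nowak, 2023).

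Block coordinate descent on (4) differs from hard EM mainly in the shrinkage factor.

---

**Algorithm 1:** Tempered hard EM

Input: IC data, $p$ and $\lambda$. Iterate:

E-step: set $\xi_i=(1-n^{-p/2})\,\bar r_i$.

M-step: minimize $\sum_{i,j}\{y_{ij}-\xi_i-f_\theta(\mathbf x_{ij})\}^2+\lambda\|\theta\|^{pL}$.

---

We next show that with weight decay the exponent $1/L$ is forced. Define the error inflation relative to Corollary 1 by

$$\mathcal I=\max\{m^{1/L}\mathrm{MSE}_b,\ N^{1/L}\mathrm{MSE}_w\}.$$

**Theorem 3.** *Consider fits for $\ell_\alpha(f_\theta)+\lambda\|\theta\|^2$, with $0\le\alpha\le1$. Put $\bar\lambda=N^{1-1/L}\max(1,n^{1/L-\alpha})$.*

*(1) In either design, if $V(g)$ is bounded, then w.h.p. every fit with $\lambda\ge C\bar\lambda$ has $\mathrm{MSE}_w\le C\lambda/N$ and $\mathrm{MSE}_b\le C\lambda n^\alpha/N$. In particular, $\lambda=C\bar\lambda$ gives*

$$\mathcal I\le Cn^{|\alpha-1/L|}.$$

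*(2) In Design A with $d_*=\min(d_0,d)\ge5$, there is $g=g_{m,n,\alpha}$ with $V(g)\le1$ such that w.h.p., for all $\lambda\ge0$ simultaneously,*

$$\mathcal I\ge cN^{-6/d_*}\min\{n^{|\alpha-1/L|},\,m^{1/L}\}.$$

The proof is provided in Appendix D. If $n$ is a positive power of $m$, then $\alpha=1/L$ is the only exponent that keeps the worst-case inflation bounded in every dimension. Part (1) with $\alpha=0$ also shows that the two-stage method attains $\mathrm{MSE}\le Cm^{-1/L}$ for every $n$. It therefore remains consistent where Theorem 1 rules out the likelihood.

## 3. Online monitoring with the fitted model

Let $\boldsymbol\zeta_{1:t}$ be the first $t$ residuals of a new IC profile from $\hat g$. The plug-in statistic of Xu *et al.* (2023) is

$$T^2(t)=\boldsymbol\zeta_{1:t}'\tilde{\boldsymbol\Sigma}_{1:t}^{-1}\boldsymbol\zeta_{1:t}/t .$$

They showed that $\sqrt{t/2}\,\{T^2(t)-1\}$ is asymptotically standard normal when the model is known.

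### 3.1. $T^2$ control chart after likelihood training

Call a likelihood fit *self-calibrated* if $\ell(\hat g)\ge N$. The usual variance updates have this property. Those of hard EM give $\ell(\hat g)=N+m$ at a fixed point, and those of maximum likelihood give $\ell(\hat g)=N$.

**Corollary 2.** *Assume the conditions of Theorem 1(1) and $n/\log n\gg N^{2\tau}$. Let the upper control limit at time $n$ be $1+O(\sqrt{\log n/n})$. Then w.h.p. every self-calibrated likelihood fit either has $\mathrm{MSE}\ge c$, or signals on a new IC profile with conditional probability $1-o(1)$.*

The condition on the limit covers chi-square limits, even after a Bonferroni correction over all $n$ time points. The proof is provided in Appendix E.

### 3.2. $T^2$ control chart after tempered training

After a tempered fit, we estimate the covariance parameters from the residuals by

$$\tilde\sigma_\xi^2=\frac1m\sum_i\bar r_i^{\,2},\qquad \tilde\sigma_\gamma^2=\frac1N\sum_{i,j}(r_{ij}-\bar r_i)^2,\qquad \tilde\omega=\frac{\sum_i\sum_{j<n}(r_{ij}-\bar r_i)(r_{i,j+1}-\bar r_i)}{N\tilde\sigma_\gamma^2}.$$

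**Theorem 4.** *In Design A, let $V(g)<\infty$ and $m,n\to\infty$. Use the tempered fit with $\alpha=p/2$ and $N^{1-p/2}\ll\lambda\ll N/\sqrt n$. Let the new IC profile have fresh sensing variables and noise, and a setting drawn uniformly from $\mathbf u_1,\dots,\mathbf u_m$. Then for any deterministic $t\le n$ with $t\to\infty$,*

$$\sqrt{t/2}\,\{T^2(t)-1\}\xrightarrow{d}N(0,1).$$

The proof is provided in Appendix F. A suitable $\lambda$ exists whenever $n\ll N^p$. For $p=1$ this requires only $m\to\infty$, however long the profiles are.

## 4. An illustrative case

Take Design A with $L=5$ and $d=10$, the depth and the number of variables in the simulations of Xu *et al.* (2023). Then $\kappa=1.3$ and $\tau=0.1$, and Theorem 1(1) applies once $n\gg m^{13/37}$. Table 1 lists the proved orders when $n$ is of order $\sqrt m$.

**Table 1.** Proved orders for $L=5$, $d=10$ and $n\asymp N^{1/3}$. For the null limits, $\lambda$ is increased by a slowly diverging factor.

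| Loss and penalty | Phase I error | Plug-in $T^2$ |
|---|---|---|
| Likelihood, any weight decay | $\mathrm{MSE}\ge cN^{-1/10}$ | If self-calibrated, false alarm probability tends to 1 unless $\mathrm{MSE}\ge c$ |
| Two-stage, weight decay | $\mathrm{MSE}\le CN^{-2/15}$ | No claim |
| $\alpha=1/5$, weight decay | $\mathrm{MSE}_b\le CN^{-2/15}$, $\mathrm{MSE}_w\le CN^{-1/5}$ | Null limit holds |
| $\alpha=1/2$, $p=1$ | $\mathrm{MSE}_b\le CN^{-1/3}$, $\mathrm{MSE}_w\le CN^{-1/2}$ | Null limit holds |

The likelihood fit is polynomially worse than the two-stage fit here. This does not contradict the simulations of Xu *et al.* (2023). They have no profile-level variables, and their network has far fewer parameters than observations.

## 5. Conclusion and discussion

In this article, we showed that for wide weight-decayed networks fitted to global optimality, the right treatment of correlation depends on depth. The likelihood can fail on long profiles for every penalty level. Raising the precision matrix to the power $1/L$ removes the failure and needs no variance estimates during training.

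Several questions remain open. First, the theorems concern global minimizers. We do not show that gradient descent or Algorithm 1 reaches them, and the lower bounds do not cover early stopping, restricted widths, other penalties or $L=2$. Second, the overfitting alternative concerns the in-sample error and the resulting control limits, and it does not bound the test error from below. Third, in fixed dimension our upper and lower exponents differ by $O(1/d)$ in Theorem 1 and by $O(1/d_*)$ in Theorem 3.

## Appendix A. Auxiliary results

Write $J(f)=V(f)^{L/2}$, $\hat V=\|\hat\theta\|^2$ and $\hat J=\hat V^{L/2}$. Rescaling the matrices, and placing networks side by side, gives

$$V(sf)=|s|^{2/L}V(f),\qquad V(f_1+f_2)\le V(f_1)+V(f_2).$$

A network is $\|\theta\|^L$-Lipschitz and is bounded by $C\|\theta\|^L$ on the inputs. By the definition of $V$, a fit can be compared with any $f$ of finite cost, with $V(f)$ in place of $\|\theta\|^2$. We also have

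$$f(\mathbf x)=\int(\mathbf w'\mathbf x)_+\,d\nu(\mathbf w)\quad\Longrightarrow\quad J(f)\le C\int\|\mathbf w\|\,d|\nu|(\mathbf w).\tag{A1}$$

By scaling and approximation, it suffices to check (A1) for a finite sum $\sum_k c_k(\mathbf w_k'\mathbf x)_+$ with $|c_k|=\|\mathbf w_k\|$ and $\sum c_k^2=1$. Use the rows $\mathbf w_k'$ in $\mathbf A_1$ and the rows $\pm\mathbf c'$ in $\mathbf A_2$. Follow these by $2\times2$ identity matrices and the output row $(1,-1)$. The cost is at most $2L$.

**Lemma 1.** *Fix $N$ inputs of bounded norm. Let $\mathbf Z$ be centered Gaussian with covariance at most $s\mathbf I$. For $t\ge1$, with probability at least $1-e^{-t}$,*

$$|\langle\mathbf Z,f\rangle|\le C\sqrt{sNt}\,J(f)\quad\text{for all }f.$$

*Proof.* Theorem 1 of Golowich *et al.* (2018) states that, for independent uniform signs $e_j$ and ReLU networks with all $\|\mathbf A_l\|_F\le1$,

$$E\sup_f\sum_je_jf(\mathbf x_j)\le(\sqrt{2L\log2}+1)\Big(\sum_j\|\mathbf x_j\|^2\Big)^{1/2}.\tag{A2}$$

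If the covariance equals $s\mathbf I$, write $Z_j=e_j|Z_j|$ and use $|Z_j|f(\mathbf x_j)=f(|Z_j|\mathbf x_j)$. This gives $E\sup_{J(f)\le1}\langle\mathbf Z,f\rangle\le C\sqrt{sN}$. For a smaller covariance, add an independent Gaussian vector and apply Jensen's inequality. Each $\langle\mathbf Z,f\rangle$ in the supremum has variance at most $CsN$, so Gaussian concentration and homogeneity finish the proof. ∎

Fix a nonzero smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$. Divide the unit cube into $k$ congruent cubes, and let $\psi_1,\dots,\psi_k$ be the rescaled copies of $\psi$ on them. The next lemma follows from a known Sobolev embedding (Bach, 2017; Mao *et al.*, 2024), whose short proof we include.

**Lemma 2.** *For all $\mathbf z\in\mathbb R^k$, $J(\sum_lz_l\psi_l)\le Ck^{3/(2d)}\|\mathbf z\|$.*

*Proof.* Let $h=\sum z_l\psi_l$. The supports are disjoint, so $\|h\|_{H^r}\le Ck^{r/d-1/2}\|\mathbf z\|$ for integers $r\ge0$. By interpolation, this also holds for $r=(d+3)/2$. Fourier inversion in polar coordinates gives

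$$h(\mathbf v)=\int_{S^{d-1}}h_{\mathbf w}(\mathbf w'\mathbf v)\,d\mathbf w,\qquad h_{\mathbf w}(t)=(2\pi)^{-d}\,\mathrm{Re}\int_0^\infty\hat h(s\mathbf w)e^{ist}s^{d-1}ds .$$

By Plancherel's theorem, $\int\|h_{\mathbf w}\|_{H^2(\mathbb R)}^2d\mathbf w\le C\|h\|^2_{H^{(d+3)/2}}$. For $|t|\le T=\sqrt d$,

$$h_{\mathbf w}(t)=h_{\mathbf w}(-T)+h_{\mathbf w}'(-T)(t+T)_++\int_{-T}^Th_{\mathbf w}''(s)(t-s)_+\,ds .$$

The coefficients have total mass at most $C\|h_{\mathbf w}\|_{H^2}$. Now apply (A1). ∎

The following lemma bounds the cost of memorization. Bubeck *et al.* (2020) gave related bounds for generic high-dimensional inputs. Part (b) is a dual form of Littlewood's mixed-norm inequality.

**Lemma 3.** *Fix $\eta>0$.*

*(a) Take $K$ independent uniform points in $[0,1]^d$, and targets $z_j$ independent of the points with $Ez_j^2\le C$. W.h.p. there is $h$ with $\|\mathbf z-h\|^2\le\eta K$ and $J(h)\le CK^{1/2+3/(2d)}$.*

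*(b) In Design B, w.h.p. there is $h$ with $\|\boldsymbol\epsilon-h\|^2\le\eta N$ and $J(h)\le C\sqrt N$.*

*Proof.* (a) Choose $\psi$ equal to one on a set of volume at least $1-\eta'$, and choose $k$ with $K/\eta'\le k\le CK$. Call a point good if it is alone in its cell and the bump equals one there. Each point is bad with probability at most $2\eta'$.

Give the cell of each good point that point's target as coefficient, and give all other cells coefficient zero. Then $E\|\mathbf z-h\|^2\le C\eta'K$. Take $\eta'$ small, and use Markov's inequality and Lemma 2.

(b) Number the observations by $j\le N$, with index tuples $\mathbf c_j=(c_j^1,\dots,c_j^q)$. For independent uniform sign vectors $s_2,\dots,s_q\in\{\pm1\}^M$, put

$$\chi_s(\mathbf c)=\prod_{r\ge2}s_r(c^r),\qquad a_s(l)=\sum_{j:\,c_j^1=l}\epsilon_j\chi_s(\mathbf c_j).$$

The sum has at most $M^{q-1}$ terms, and its characters are orthonormal in $s$. Bonami's inequality states that $EX^4\le9^r(EX^2)^2$ for a polynomial $X$ of degree $r$ in independent signs (O'Donnell, 2014). Averaging also over the noise gives $Ea_s(l)^4\le CM^{2(q-1)}$.

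Let $\tilde a_s$ be $a_s$ clipped to $[-T,T]$, where $T=C_1M^{(q-1)/2}$. Set $h(\mathbf c)=E_s\{\tilde a_s(c^1)\chi_s(\mathbf c)\}$. Bessel's inequality gives

$$E\|\boldsymbol\epsilon-h\|^2\le\sum_lEa_s(l)^4/T^2\le CN/C_1^2 .$$

For large $C_1$, Markov's inequality gives the required accuracy.

Finally, $\tilde a_s/T$ is an average of sign vectors. So $h/T$ is an average of products $\prod_{r=1}^qs_r(c^r)$. Each product is a fixed piecewise linear function of $\sum_rs_r(c^r)=\mathbf w'\mathbf x$, where $\|\mathbf w\|=\sqrt{qM}$. By (A1), $J(h)\le CT\sqrt M\le C\sqrt N$. ∎

**Lemma 4.** *Let $\mathbf W$ be block diagonal with blocks $\tilde{\boldsymbol\Sigma}^{-1}$. The following hold uniformly over $\mathcal K$.*

*(a) $c\mathbf I/n\preceq\mathbf W\preceq C\mathbf I$ and $\mathbf 1'\tilde{\boldsymbol\Sigma}^{-1}\mathbf 1\le C$.*

*(b) W.h.p., $|\langle\mathbf W\boldsymbol\epsilon,f\rangle|\le C\sqrt N J(f)$ for all $f$.*

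*(c) For any $m\ge1$, with $\mu=\sigma_\gamma^2\,\mathrm{tr}\{\mathbf Q\mathbf R(\omega)\}/n\in[c,C]$,*

$$\|\boldsymbol\epsilon\|_{\mathbf W}^2=\sum_i\boldsymbol\gamma_i'\mathbf Q\boldsymbol\gamma_i+O_P(m)=N\mu+O_P(\sqrt N+m).$$

*Proof.* We have $c\mathbf I\preceq\mathbf Q\preceq C\mathbf I$. The matrix $\mathbf Q$ is a combination, with bounded coefficients, of three fixed matrices: $\mathbf Q_0=\mathbf I$, the path adjacency matrix $\mathbf Q_1$, and $\mathbf Q_2=\mathrm{diag}(0,1,\dots,1,0)$. With $\varrho=\tilde\sigma_\xi^{-2}$, the Sherman–Morrison formula gives (a) and

$$\tilde{\boldsymbol\Sigma}^{-1}\boldsymbol\epsilon_i=\mathbf Q\boldsymbol\gamma_i+\frac{\varrho\xi_i-\mathbf 1'\mathbf Q\boldsymbol\gamma_i}{\varrho+\mathbf 1'\mathbf Q\mathbf 1}\,\mathbf Q\mathbf 1,$$

$$\boldsymbol\epsilon_i'\tilde{\boldsymbol\Sigma}^{-1}\boldsymbol\epsilon_i=\boldsymbol\gamma_i'\mathbf Q\boldsymbol\gamma_i+\varrho\xi_i^2-\frac{(\varrho\xi_i-\mathbf 1'\mathbf Q\boldsymbol\gamma_i)^2}{\varrho+\mathbf 1'\mathbf Q\mathbf 1}.$$

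By the first identity, $\mathbf W\boldsymbol\epsilon$ is a bounded combination of the fixed Gaussian vectors with blocks $\mathbf Q_k\boldsymbol\gamma_i$, $n^{-1}\xi_i\mathbf Q_k\mathbf 1$ and $n^{-1}\mathbf Q_k\mathbf 1\mathbf 1'\mathbf Q_l\boldsymbol\gamma_i$. Each has covariance at most $C\mathbf I$, so Lemma 1 gives (b).

For (c), use the second identity. The variables $\xi_i^2$ and $(\mathbf 1'\mathbf Q_k\boldsymbol\gamma_i)^2/n$ have bounded means, and each $\sum_i\boldsymbol\gamma_i'\mathbf Q_k\boldsymbol\gamma_i$ has variance $O(N)$. ∎

## Appendix B. Proof of Theorem 1

We first verify Condition G for additive $g$. Take networks that converge uniformly to $g$, with squared norms tending to $V(g)$. Since $g$ depends on $\mathbf u$, the columns of $\mathbf A_1$ acting on $\mathbf u$ have norm bounded away from zero. Deleting them shows that $g(\mathbf 0,\mathbf v)$ has cost strictly below $V(g)$. It differs from $g$ by a function of $\mathbf u$.

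Now put $g_0=g-a$ and $\eta=\{V(g)-V(g_0)\}/2$. With $\mathbf W$ as in Lemma 4, let

$$D=\ell(g)-\ell(\hat g)=2\langle\mathbf W\boldsymbol\epsilon,\boldsymbol\Delta\rangle-\|\boldsymbol\Delta\|_{\mathbf W}^2 .$$

None of the events used below depends on $\lambda$ or on the working values.

*Step 1: w.h.p., $\hat V\le V(g)-\eta$ implies $\mathrm{MSE}\ge c$.* Networks on $(1,\mathbf u,\mathbf v)$ with this norm bound are uniformly bounded and Lipschitz. If a sequence of them converged to $g$ in $L^2$, it would converge uniformly, contradicting the definition of $V(g)$. So their $L^2$ distance from $g$ is bounded below.

The empirical law of $(\mathbf u_i,\mathbf v_{ij})$ converges weakly in probability to the uniform law, and hence uniformly over bounded Lipschitz functions. This proves the claim in Design A.

In Design B, each level of an index occurs at most $M^{q-1}$ times. Deleting the index columns of $\mathbf A_1$ therefore changes the fitted values by a mean square of at most $CM^{q-1}/N\to0$. The claim follows here too.

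*Step 2: small $\lambda$.* Since $n\to\infty$, Lemma 4 gives $cN\le\ell(g)\le CN$. By Lemma 3 and $\mathbf W\preceq C\mathbf I$, there is $h$ with $\ell(g+h)\le\ell(g)/2$ and $V(h)\le CN^{\kappa/L}$.

Suppose $\lambda\le c_1N^{1-\kappa/L}$, with $c_1$ small. Comparison with $g+h$ gives $\ell(\hat g)\le3\ell(g)/4$. Thus $D\ge cN$ and

$$\|\boldsymbol\Delta\|_{\mathbf W}\ge\ell(g)^{1/2}-\ell(\hat g)^{1/2}\ge c\sqrt N .$$

The overfitting alternative holds.

*Step 3: large $\lambda$.* Suppose $\lambda>c_1N^{1-\kappa/L}$. The hypotheses give $m+\sqrt N=o(\lambda)$. The function $a$ has finite cost and is constant within profiles, so Lemma 4 gives

$$\ell(g_0)=\|\boldsymbol\epsilon+a\|_{\mathbf W}^2\le\ell(g)+C(m+\sqrt N).$$

Comparison with $g_0$ yields

$$\lambda\hat V\le D+\lambda\{V(g_0)+o(1)\}.\tag{B1}$$

If $\hat V\le V(g_0)+\eta=V(g)-\eta$, Step 1 gives underfitting. Otherwise, (B1) and Lemma 4(b) give

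$$c\lambda\hat V\le D\le C\sqrt N\{\hat J+J(g)\}\le C\sqrt N\,\hat V^{L/2}.$$

Hence $\hat V\ge c(\lambda/\sqrt N)^{2/(L-2)}\to\infty$, and

$$D\ge c\lambda^{L/(L-2)}N^{-1/(L-2)}\ge cN^{1-\tau}.$$

To bound the error, compare $\hat g$ with $2\hat g-g$. This function has cost at most $2^{2/L}\hat V+V(g)$ and loss $\ell(g)-2D+2\|\boldsymbol\Delta\|_{\mathbf W}^2$. Therefore

$$2\|\boldsymbol\Delta\|_{\mathbf W}^2\ge D-(2^{2/L}-1)\lambda\hat V-\lambda V(g)-1 .$$

Since $\hat V\to\infty$, (B1) gives $\lambda=o(D)$ and $\lambda\hat V\le\{1+o(1)\}D$. The right side is thus at least $\{2-2^{2/L}-o(1)\}D$. This gives $\mathrm{MSE}\ge cN^{-\tau}$ and proves (1).

*Part (2).* Put $\bar J=\hat J+J(g)$. Lemma 4(b), together with $\|\boldsymbol\epsilon\|_{\mathbf W}^2\le CN$, gives

$$2\langle\mathbf W\boldsymbol\epsilon,\boldsymbol\Delta\rangle-\tfrac12\|\boldsymbol\Delta\|_{\mathbf W}^2\le C\min(\sqrt N\bar J,N)\le CN^{1-1/L}\{\hat V+V(g)\}.$$

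For $\lambda\ge CN^{1-1/L}$, comparison with $g$ now gives $\|\boldsymbol\Delta\|_{\mathbf W}^2\le C\lambda$. Finally use $\mathbf W\succeq c\mathbf I/n$. ∎

## Appendix C. Proof of Theorem 2

For an integer power $s$ of two, let $\boldsymbol\Pi_s$ project onto the eigenvectors of $\boldsymbol\Sigma_0$ with eigenvalue at most $s$. There are at most $H$ distinct nonzero projections of this form. Since $p\le1$,

$$\mathrm{Cov}(\mathbf W\boldsymbol\Pi_s\boldsymbol\epsilon)\preceq Ks^{1-p}\mathbf I .$$

Put $t=\log(2eH/\delta)$. Apply Lemma 1 to each projection, at the smallest $s$ that produces it, and apply Markov's inequality to $\|\boldsymbol\epsilon\|^2$. With probability at least $1-\delta$, we have $\|\boldsymbol\epsilon\|^2\le2KN/\delta$ and

$$|\langle\mathbf W\boldsymbol\Pi_s\boldsymbol\epsilon,f\rangle|\le C\sqrt{Nt}\,s^{(1-p)/2}J(f)\quad\text{for all }s\text{ and }f.$$

Fix $f$ of finite cost, and put $\bar J=\hat J+J(f)$. On the range of $\mathbf I-\boldsymbol\Pi_s$, we have $\mathbf W\preceq s^{-p/2}\mathbf I$. Hence

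$$2\langle\mathbf W\boldsymbol\epsilon,\hat g-f\rangle\le\tfrac14\|\hat g-f\|_{\mathbf W}^2+Cs^{-p/2}\big(N+\sqrt{Nts}\,\bar J\big).$$

If $\bar J=0$, the left side is zero. Otherwise choose $s$ within a factor of two of $N/(t\bar J^2)$. The last term is then at most

$$CN^{1-p/2}t^{p/2}\bar J^{\,p}\le\tfrac\lambda2\{\hat J^p+J(f)^p\}.$$

Insert this into the basic inequality

$$\|\hat g-g\|_{\mathbf W}^2+\lambda\hat J^p\le\|f-g\|_{\mathbf W}^2+\lambda J(f)^p+1+2\langle\mathbf W\boldsymbol\epsilon,\hat g-f\rangle .$$

The result follows from $\|\hat g-f\|_{\mathbf W}^2\le2\|\hat g-g\|_{\mathbf W}^2+2\|f-g\|_{\mathbf W}^2$. ∎

## Appendix D. Proof of Theorem 3

Index the two components by $e\in\{w,b\}$. Give them weights $\pi_w=1$ and $\pi_b=n^{-\alpha}$, and sizes $K_w=N$ and $K_b=m$. The loss matrix is $\mathbf W=\sum_e\pi_e\mathbf P_e$. Put $\lambda_e=\pi_eNK_e^{-1/L}$. Then

$$\max_e\lambda_e=\bar\lambda,\qquad \bar\lambda/\min_e\lambda_e=n^{|\alpha-1/L|}.$$

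The covariance of $\mathbf P_e\boldsymbol\epsilon$ is at most $C(N/K_e)\mathbf I$. By Lemma 1 and the law of large numbers over profiles, w.h.p.

$$cN\le\|\mathbf P_e\boldsymbol\epsilon\|^2\le CN,\qquad |\langle\mathbf P_e\boldsymbol\epsilon,f\rangle|\le CNJ(f)/\sqrt{K_e}\quad\text{for all }f.\tag{D1}$$

*Part (1).* With $\bar J=\hat J+J(g)$, (D1) gives

$$\pi_e\{2\langle\mathbf P_e\boldsymbol\epsilon,\boldsymbol\Delta\rangle-\tfrac12\|\mathbf P_e\boldsymbol\Delta\|^2\}\le C\pi_eN\min(\bar J/\sqrt{K_e},1)\le C\lambda_e\{\hat V+V(g)\}.$$

For $\lambda\ge C\bar\lambda$, comparison with $g$ yields $\|\boldsymbol\Delta\|_{\mathbf W}^2\le C\lambda$. This is the claim.

*Part (2).* Put $B=N^{3/(2d_*)}$ and $\Gamma=\min\{n^{|\alpha-1/L|},m^{1/L}\}$. We must show that $\mathcal I\ge cB^{-4}\Gamma$. This is immediate if either error component is at least $cB^{-4}$. In particular, we may assume that both are at most a small constant $\eta$.

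*Step 1: the penalty is large.* Lemma 3(a) provides $h_e$ with

$$\|\mathbf P_e\boldsymbol\epsilon-h_e\|^2\le\eta N,\qquad J(h_e)\le CB\sqrt{K_e},$$

where $h_b$ is a function of $\mathbf u$ and $h_w$ is a function of $\mathbf v$.

Replace $\hat g$ by $\hat g+h_e$. The squared residual norm in component $e$ falls from at least $cN$ to at most $4\eta N$. For $e=b$, the other component is unchanged. For $e=w$, we have $\|\mathbf P_bh_w\|^2\le\eta N$, so the other component increases the loss by at most $C\sqrt\eta N$.

For small $\eta$, the loss therefore falls by at least $c\pi_eN$, which tends to infinity. The cost rises by at most $C(B^2K_e)^{1/L}$. Optimality of $\hat g$, for both choices of $e$, forces

$$\lambda\ge cB^{-2/L}\bar\lambda .\tag{D2}$$

*Step 2: choice of $g$.* From now on, let $e$ be a component with the smallest $\lambda_e$. Use the bumps of Lemma 2, in $\mathbf u$ if $e=b$ and in $\mathbf v$ if $e=w$. Choose their number so that $K_e^{1/L}/\Gamma\le k\le CK_e^{1/L}/\Gamma$. For independent standard normal $z_l$ and a small constant $\eta_1$, set

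$$g=\rho\sum_{l=1}^kz_l\psi_l,\qquad \rho=\eta_1B^{-2}k^{-1/2}.$$

Since $k\le CK_e^{1/3}$, Chebyshev's inequality and a union bound show that, with probability tending to one, every cell contains at most $2N/k$ observations.

Also $\sum_l\|\mathbf P_e\psi_l\|^2\ge cN$ with probability tending to one. Indeed, the profiles contribute independent terms in $[0,n]$. Their mean is $n\int\psi^2$ if $e=b$, and at least $(n-1)\{\int\psi^2-(\int\psi)^2\}$ if $e=w$.

A nonnegative Gaussian quadratic form $X$ satisfies $P(X\le sEX)\le C\sqrt s$. Given the inputs, the covariance of $\mathbf P_eg$ is at most $2\rho^2(N/k)\mathbf I$. So w.h.p., with constants free of $\eta_1$, we have $\|\mathbf z\|\le C\sqrt k$ and

$$cN\rho^2\le\|\mathbf P_eg\|^2\le\|g\|^2\le CN\rho^2,\qquad |\langle\mathbf P_eg,f\rangle|\le C\rho NJ(f)/\sqrt k\quad\text{for all }f.\tag{D3}$$

The last bound is Lemma 1. By Fubini's theorem, we can fix $\mathbf z$ so that all the preceding events still hold w.h.p. For small $\eta_1$, Lemma 2 gives $V(g)\le1$.

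*Step 3: fitting $g$ forces overfitting.* If $\|\mathbf P_e\boldsymbol\Delta\|\ge\|\mathbf P_eg\|/2$, then $\mathcal I\ge cK_e^{1/L}\rho^2\ge cB^{-4}\Gamma$, and we are done.

Otherwise $\langle\mathbf P_eg,\hat g\rangle\ge\|\mathbf P_eg\|^2/2$, and (D3) gives $\hat J\ge c\eta_1B^{-2}$. By (D2) and $L\ge3$,

$$\lambda\hat V\ge c\eta_1^{2/L}B^{-2}\bar\lambda .$$

This tends to infinity, because $B^{-2}\bar\lambda\ge N^{2/3-3/5}$. On the other hand,

$$\|g\|_{\mathbf W}^2\le\pi_e\|g\|^2\le C\eta_1^2B^{-4}\lambda_e\Gamma\le C\eta_1^2B^{-4}\bar\lambda .$$

For small $\eta_1$ and large $m$, we thus have $\|g\|_{\mathbf W}^2+1\le\lambda\hat V/2$. Comparison with the zero network gives

$$\lambda\hat V\le2\langle\mathbf W\boldsymbol\epsilon,\hat g\rangle+\|g\|_{\mathbf W}^2+1 .$$

So some component $e'$ satisfies $\pi_{e'}\langle\mathbf P_{e'}\boldsymbol\epsilon,\hat g\rangle\ge\lambda\hat V/8$. Put $x=\hat J/\sqrt{K_{e'}}>0$. By (D1) and (D2),

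$$c(x/B)^{2/L}\le\langle\mathbf P_{e'}\boldsymbol\epsilon,\hat g\rangle/N\le Cx .$$

Hence $x\ge cB^{-2/(L-2)}$, and the middle term is at least $cB^{-2/(L-2)}\ge cB^{-2}$. These constants do not depend on $\eta_1$.

The Cauchy–Schwarz inequality now gives $\|\mathbf P_{e'}\hat g\|\ge c\sqrt NB^{-2}$, whereas $\|g\|\le C\eta_1\sqrt NB^{-2}$. For small $\eta_1$, we obtain $\mathrm{MSE}_{e'}\ge cB^{-4}$. ∎

## Appendix E. Proof of Corollary 2

Underfitting gives $\mathrm{MSE}\ge c$. In the other case, self-calibration gives $\ell(g)\ge N+cN^{1-\tau}$. Since $L>2\kappa$, we have $\tau<\kappa/L<1/2$, and so $\sqrt N+m\ll N^{1-\tau}$. Lemma 4(c) then yields $\mu\ge1+cN^{-\tau}$.

Condition on Phase I and on the inputs of the new profile. The no-signal region at time $n$ is a centered ellipsoid. By Anderson (1955), shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. We may therefore replace the new residuals by the new noise.

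Lemma 4(c), applied to one profile, shows that the resulting statistic is $\mu+O_P(n^{-1/2})$, uniformly over $\mathcal K$. Since $N^{-\tau}\gg\sqrt{\log n/n}$, it exceeds the limit with probability tending to one. ∎

## Appendix F. Proof of Theorem 4

By Theorem 2, with probability tending to one,

$$\hat J\le C,\qquad \mathrm{MSE}_w=o(n^{-1/2}),\qquad \mathrm{MSE}_b=o(1).$$

*Covariance parameters.* The estimates $\tilde\sigma_\gamma^2$ and $\tilde\omega\tilde\sigma_\gamma^2$ have the form $N^{-1}\mathbf r'\mathbf P_w\mathbf G\mathbf P_w\mathbf r$, where $\mathbf G$ has blocks $\mathbf I$ or $\mathbf Q_1/2$. Substitute $\mathbf r=\boldsymbol\epsilon-\boldsymbol\Delta$.

The pure noise term equals its target up to $O_P(n^{-1}+N^{-1/2})$. The cross term is $O_P(N^{-1/2})$ by Lemma 1. The remaining term is at most $\mathrm{MSE}_w$ in absolute value. Hence $\tilde\sigma_\gamma^2$ and $\tilde\omega$ have errors $o_P(n^{-1/2})$. Also $\tilde\sigma_\xi^2$ is consistent, because $\mathrm{MSE}_b\to0$ and $m,n\to\infty$.

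*Error at new inputs.* Let $\nu_i$ and $s_i^2$ be the mean and variance of $(\hat g-g)(\mathbf u_i,\mathbf v)$ for uniform $\mathbf v$. Condition on the settings, and let $F=f-g$ with $J(f)\le C$. Consider

$$\sum_{i,j}F(\mathbf x_{ij})^2\qquad\text{and}\qquad\sum_i\sum_{j\le n/2}\{F(\mathbf x_{i,2j})-F(\mathbf x_{i,2j-1})\}^2 .$$

Each sum has independent bounded terms. Symmetrization, the contraction inequality and (A2) show that each differs from its mean by $O_P(\sqrt N)$, uniformly in $f$. At $f=\hat g$, the first sum equals $N\cdot\mathrm{MSE}$, and the second is at most $2N\cdot\mathrm{MSE}_w$. Therefore

$$\frac1m\sum_i\nu_i^2=o_P(1),\qquad \frac1m\sum_is_i^2=o_P(n^{-1/2}).$$

*The statistic.* Let $I$ index the selected setting. Let $\boldsymbol\Delta_0$ and $\boldsymbol\epsilon_0$ be the first $t$ fitting errors and noise values of the new profile, and put $\mathbf W_0=\tilde{\boldsymbol\Sigma}_{1:t}^{-1}$. By Lemma 4(a) and Markov's inequality,

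$$\|\boldsymbol\Delta_0\|_{\mathbf W_0}^2\le C\Big\{\nu_I^2+\sum_{j\le t}(\Delta_{0j}-\nu_I)^2\Big\}=o_P(\sqrt t).$$

The cross term $\boldsymbol\Delta_0'\mathbf W_0\boldsymbol\epsilon_0$ is conditionally centered Gaussian, with variance at most $C\|\boldsymbol\Delta_0\|_{\mathbf W_0}^2$. So it is $o_P(\sqrt t)$ as well. Lemma 4(c) and the accuracy of $\tilde\sigma_\gamma^2$ and $\tilde\omega$ now give

$$tT^2(t)=\boldsymbol\gamma_0'\{\sigma_\gamma^2\mathbf R_{1:t}(\omega)\}^{-1}\boldsymbol\gamma_0+o_P(\sqrt t).$$

The leading term is chi-square with $t$ degrees of freedom, and the central limit theorem completes the proof. ∎
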